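# Policy Gradient with Few Rounds of Data Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hessian aided policy gradient method of Shen et al. (2019) finds an $\epsilon$-approximate first-order stationary point from $\mathcal O(1/\epsilon^3)$ trajectories, collected in $\mathcal O(1/\epsilon^2)$ sequential rounds. Under the same assumptions, we extend this guarantee to every number of rounds and prove corresponding lower bounds. For episodic problems with a moderate initial gap $\Delta$, with $d$ parameters and a sufficiently large budget of $N$ trajectories, the minimax number of rounds is $(\Delta/\epsilon)\,\Psi(\log N)\,N^{-\Theta(1/d)}$. Here $\Psi$ is an explicit function of the horizon and the regularity of the policy. The bounds match up to absolute constants when $d\ge\log N$. For fixed $d$ and $0\le\alpha\le1$, using $\epsilon^{-\alpha}$ rounds costs $\epsilon^{-(1-\alpha)d\pm\mathcal O(1)}$ trajectories. Our method collects data with a policy that reinforces its own actions within each episode.

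## 1. Introduction

An agent in a Markov Decision Process (MDP) observes states, selects actions, and accumulates rewards. When the transition law and the rewards are unknown, it can improve its policy only by running experiments. These have two costs: the number of trajectories, and the number of times the agent must wait for data before planning the next experiment. The second cost dominates when trajectories run in parallel or when releasing a new policy is expensive.

Variance-reduced policy gradient methods address the first cost. Shen et al. (2019) showed that their method, HAPG, finds an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) from $\mathcal O(1/\epsilon^3)$ trajectories. They assume only that rewards are bounded by $R$, and that the gradient and Hessian of the log-policy are bounded by $G$ and $L$. However, HAPG returns to the environment after each of its $\mathcal O(1/\epsilon^2)$ updates.

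To use fewer rounds, the parameter must travel further on each batch of data. Importance sampling permits this, at a variance that grows exponentially with the distance. The growth rate depends on how the data are collected, and we identify the best possible rate.

**Contributions.** Let $h=\min\{H,1/(1-\gamma)\}$ be the effective horizon, and define

$$\Psi(\Lambda):=\max\Big\{\frac{G\sqrt h}{\Lambda},\ \Psi_2(\Lambda)\Big\},\qquad \Psi_2(\Lambda):=\min\Big\{\Big(\frac{hL^2}{\Lambda}\Big)^{1/4},\ G\sqrt{\frac h\Lambda},\ \frac{Gh}{\Lambda}\Big\}.\tag{1}$$

We give a method that finds an $\epsilon$-FOSP in any prescribed number $K$ of rounds (Theorem 4.1). At one end of its range it keeps the trajectory bound of HAPG with $\mathcal O(1/\epsilon)$ rounds. Our main results determine the cost of going below that.

- In the range of Corollary 5.1, the minimax number of rounds is $(\Delta/\epsilon)\Psi(\log N)N^{-\Theta(1/d)}$. For $d\ge\log N$ this is tight in all parameters, and each of the four expressions in (1) is needed.
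- In fixed dimension the trade-off is polynomial. We determine its exponent $(1-\alpha)d$ up to an additive constant (Corollary 5.2).
- The lower bounds hold for fully observed trajectories, arbitrary behavior policies, unlimited computation, and unrestricted outputs in $\mathbb R^d$.

We do not reduce the exponent in the $\mathcal O(1/\epsilon^3)$ trajectory bound.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $B(z,\delta)$ is a closed ball. We write $\|X\|_{q,\mu}=(\mathbb E_\mu\|X\|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Numbered constants are fixed.

## 2. Preliminaries

A trajectory $\tau$ consists of states $s_i$, actions $a_i$, and rewards $r_i=r(s_i,a_i)$ for $i=1,\dots,H$. For $\theta\in\mathbb R^d$, the policy $\pi_\theta(a|s)$ is a positive density with respect to a fixed measure. Given $\gamma\in(0,1]$, the objective is

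$$J(\theta):=\mathbb E_{\pi_\theta}\Big[\sum_{i=1}^H\gamma^ir_i\Big].$$

We set $h=H$ when $\gamma=1$. The initial point satisfies $\sup J-J(\theta^0)\le\Delta$, and the goal is an output $\hat\theta$ with

$$\mathbb E\|\nabla J(\hat\theta)\|\le\epsilon.\tag{2}$$

A policy class is *log-concave* if $\theta\mapsto\log\pi_\theta(a|s)$ is concave for all $(s,a)$. Softmax policies with linear logits are an example.

### 2.1. Rounds of Data Collection

A *$(K,N)$-learner* knows the policy class, $\theta^0$, and the problem constants, but not the MDP. In each of at most $K$ rounds, it uses past data and its own randomness to choose a list of behavior policies. It then receives one independent trajectory from each. A behavior policy may be any randomized rule that depends on the history of its own trajectory. The lists have total length at most $N$, whatever feedback is received.

Let $K^*(N)$ be the least $K$ for which some $(K,N)$-learner achieves (2) on all instances with given $(R,G,L,H,\gamma,\Delta,d)$.

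In this language, Theorem 4.1 and Corollary 4.1 of Shen et al. (2019) give

$$K=\mathcal O\Big(\frac{G_H\Delta}{\epsilon^2}\Big),\qquad N=\mathcal O\Big(\frac{G_gG_H\Delta}{\epsilon^3}\Big),\tag{3}$$

where $G_g=GR/(1-\gamma)^2$ and $G_H=R\sqrt{H^2G^4+L^2}/(1-\gamma)^2$.

## 3. Methodology

We first construct a behavior policy $\mu_z$ whose trajectories are informative about every $\theta\in B(z,\delta)$. It starts each episode with $\vartheta_1=z$. At step $i$ it draws $a_i\sim\pi_{\vartheta_i}(\cdot|s_i)$ and then updates

$$\vartheta_{i+1}=\mathrm{Proj}_{B(z,\delta)}\big(\vartheta_i+\beta\nabla\log\pi_{\vartheta_i}(a_i|s_i)\big),\qquad\beta:=\frac{\delta}{G\sqrt h}.\tag{4}$$

This is online gradient ascent (Zinkevich, 2003) on the likelihood of the policy's own actions. It does not use rewards. Its regret against $\theta$ is exactly the logarithm of the importance weight

$$W_i(\theta):=\prod_{j\le i}\frac{\pi_\theta(a_j|s_j)}{\pi_{\vartheta_j}(a_j|s_j)}.$$

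Per-decision importance sampling (Precup et al., 2000) gives

$$f_z(\theta;\tau):=\sum_{i=1}^H\gamma^ir_iW_i(\theta),\qquad\mathbb E_{\mu_z}f_z(\theta;\tau)=J(\theta).\tag{5}$$

The sampling distribution in (5) does not depend on $\theta$. We can therefore apply the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). To travel a distance $D$ in one round, we cover the reachable region with such balls.

**Algorithm 1** Self-Reinforced Policy Gradient

Input: $K,D,\delta,p,q$. Set $\eta=D/(pq)$ and $t=0$. In each of $K$ rounds:

1. Choose a $\delta/2$-net $\mathcal Z$ of $B(\theta^t,D)$ with $|\mathcal Z|\le(1+4D/\delta)^d$. If $D\le\delta/2$, take $\mathcal Z=\{\theta^t\}$.
2. Collect $2pq$ trajectories from $\mu_z$ for every $z\in\mathcal Z$.
3. Run $q$ epochs. Each epoch picks $z\in\mathcal Z$ with $\|z-\theta^t\|\le\delta/2$ and makes $p$ updates, using only unread trajectories of $\mu_z$:
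   - For the first update, let $\mathbf g^t$ be the average of $\nabla f_z(\theta^t;\tau)$ over $p$ trajectories.
   - For each later update, read one trajectory and let $\mathbf g^t=\mathbf g^{t-1}+\nabla f_z(\theta^t;\tau)-\nabla f_z(\theta^{t-1};\tau)$.
   - Set $\theta^{t+1}=\theta^t+\eta\,\mathbf g^t/\|\mathbf g^t\|$, with $0/0=0$, and increase $t$.

Output a uniformly chosen iterate among $\theta^0,\dots,\theta^{Kpq-1}$.

**Remark 3.1.** Running (4) and evaluating $\nabla f_z$ each require $\mathcal O(H)$ evaluations of the policy and its score, plus $\mathcal O(Hd)$ arithmetic operations. Hessians appear only in the analysis.

## 4. Convergence Analysis

We use the assumptions of Shen et al. (2019).

**Assumption 4.1** (bounded reward)**.** $|r(s,a)|\le R$ for all $(s,a)$.

**Assumption 4.2** (parameterization regularity)**.** For all $(s,a)$, the map $\theta\mapsto\log\pi_\theta(a|s)$ is twice continuously differentiable, with $\|\nabla\log\pi_\theta(a|s)\|\le G$ and $\|\nabla^2\log\pi_\theta(a|s)\|\le L$.

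Likelihood ratios and their first two derivatives are then locally bounded in $\theta$, uniformly over trajectories. This justifies differentiating under expectations. In particular, for $a\sim\pi_\theta(\cdot|s)$,

$$\mathbb E\,\nabla\log\pi_\theta=0,\qquad\mathbb E\big[\nabla^2\log\pi_\theta+\nabla\log\pi_\theta\nabla\log\pi_\theta^\top\big]=0.\tag{6}$$

Define

$$\Phi(\delta):=\tfrac12G\delta\sqrt h+h\min\{6L^2\delta^4,\ 24G^2\delta^2,\ 4G\delta\}.\tag{7}$$

For log-concave classes, the second term may be omitted throughout this section.

**Lemma 4.1** (importance weights)**.** *For $\theta\in B(z,\delta)$ and $i\le H$,*
$$\|W_i(\theta)\|_{3,\mu_z}\le\exp\big(\Phi(\delta)(1+i/h)\big).$$

*Proof.* Let $u_j=\nabla\log\pi_{\vartheta_j}(a_j|s_j)$. Since projection is nonexpansive,
$$\|\vartheta_{j+1}-\theta\|^2\le\|\vartheta_j-\theta\|^2-2\beta\langle u_j,\theta-\vartheta_j\rangle+\beta^2G^2.$$
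Summing over $j$ gives, on every trajectory,
$$\sum_{j\le i}\langle u_j,\theta-\vartheta_j\rangle\le\frac{\delta^2}{2\beta}+\frac{\beta G^2i}{2}=\tfrac12G\delta\sqrt h\,(1+i/h).\tag{8}$$
The logarithm of $W_i$ is the left side of (8) plus $\sum_{j\le i}e_j$, where
$$e_j:=\log\frac{\pi_\theta(a_j|s_j)}{\pi_{\vartheta_j}(a_j|s_j)}-\langle u_j,\theta-\vartheta_j\rangle.$$
For log-concave classes $e_j\le0$, which finishes the proof in that case.

In general, $\|\theta-\vartheta_j\|\le2\delta$ gives $|e_j|\le b:=\min\{2L\delta^2,4G\delta\}$. By (6), the mean of $e_j$ given the history up to $s_j$ is $-\mathrm{KL}(\pi_{\vartheta_j}(\cdot|s_j)\,\|\,\pi_\theta(\cdot|s_j))\le0$. Hoeffding's lemma and the bound $e_j\le b$ show that the conditional mean of $e^{3e_j}$ is at most $\exp(\min\{9b^2/2,3b\})$. Iterating,
$$\Big\|\exp\sum_{j\le i}e_j\Big\|_{3,\mu_z}\le\exp\big(i\min\{3b^2/2,b\}\big).$$
Together with (8), this proves the claim. □

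**Remark 4.1.** For the plain behavior policy $\pi_z$, Hoeffding's lemma applied directly to the log-ratios gives the exponent $\frac32(G\delta\sqrt h)^2$. Update (4) makes the exponent linear in $G\delta\sqrt h$, up to the curvature term in (7).

Call $\delta$ *admissible* if $\Phi(\delta)\le1/2$ or $h=H$. Define

$$\sigma_0:=RGh^{3/2},\qquad\ell_0:=R(G^2h^2+Lh^{3/2}),\qquad N_0:=\frac{\sigma_0^2}{\epsilon^2}+\frac{\Delta\sigma_0\ell_0}{\epsilon^3}.$$

**Lemma 4.2** (properties of the estimator)**.** *Let $\delta$ be admissible. Set $\sigma=C_0e^{2\Phi(\delta)}\sigma_0$ and $\ell=C_0e^{2\Phi(\delta)}\ell_0$ for a large absolute constant $C_0$. Then $J$ is $\ell$-smooth, and for $\theta,\theta'\in B(z,\delta)$,*
$$\mathbb E_{\mu_z}\nabla f_z(\theta)=\nabla J(\theta),\quad\|\nabla f_z(\theta)\|_{2,\mu_z}\le\sigma,\quad\|\nabla f_z(\theta)-\nabla f_z(\theta')\|_{2,\mu_z}\le\ell\|\theta-\theta'\|.$$

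*Proof.* Unbiasedness follows from (5). Put $S_i=\sum_{j\le i}\nabla\log\pi_\theta(a_j|s_j)$. For a unit vector $v$,
$$\nabla W_i=W_iS_i,\qquad\nabla^2W_i\,v=W_iX_i,\qquad X_i:=S_i\langle S_i,v\rangle+\sum_{j\le i}\nabla^2\log\pi_\theta(a_j|s_j)v.$$

**Moments under $\pi_\theta$.** A Euclidean martingale starting at zero, with increments of norm at most $a$, has norm at least $x$ at time $i$ with probability at most $2e^{-x^2/(2ia^2)}$ (Pinelis, 1994, Theorem 3.5). Its $L^8$ norm is therefore at most $Ca\sqrt i$.

By (6), this applies to $S_i$ with $a=G$. Also by (6), the last sum in $X_i$ is a martingale with $a=L+G^2$, minus a vector of norm at most $G^2i$. Hence
$$\|S_i\|_{4,\pi_\theta}\le CG\sqrt i,\qquad\|X_i\|_{4,\pi_\theta}\le C(G^2i+L\sqrt i).$$

**Change of measure.** For any $X$ determined by the first $i$ steps,
$$\mathbb E_{\mu_z}[W_i^2\|X\|^2]=\mathbb E_{\pi_\theta}[W_i\|X\|^2]\le(\mathbb E_{\mu_z}W_i^3)^{1/2}\|X\|_{4,\pi_\theta}^2.$$
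As $\|W_i\|_{3,\mu_z}\ge1$, we get $\|W_iX\|_{2,\mu_z}\le\|W_i\|_{3,\mu_z}\|X\|_{4,\pi_\theta}$.

**Summation.** We have $\gamma^i\le e^{1-i/h}$ for $i\le H$. In both admissible cases, Lemma 4.1 gives
$$\gamma^i\|W_i\|_{3,\mu_z}\le e^{1+2\Phi(\delta)}e^{-i/(2h)}.$$
Summing over $i$ yields $\|\nabla f_z\|_{2,\mu_z}\le\sigma$ and $\|\nabla^2f_z\,v\|_{2,\mu_z}\le\ell$. Integrating the second bound from $\theta'$ to $\theta$ proves the last claim. Applying it with $z=\theta$ gives $\|\nabla^2J(\theta)\|\le\ell$ everywhere. □

**Theorem 4.1.** *Suppose Assumptions 4.1 and 4.2 hold, $\epsilon\le\sigma_0$, and $\delta$ is admissible. For any $K\ge1$, run Algorithm 1 with*
$$D=\frac{2\Delta}{\epsilon K},\qquad p=\Big\lceil\frac{64\sigma^2}{\epsilon^2}\Big\rceil,\qquad q=\Big\lceil D\max\Big\{\frac\ell\sigma,\frac2\delta\Big\}\Big\rceil.$$
*Its output satisfies (2). It uses $K$ rounds, and its number of trajectories is at most*
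$$C\,|\mathcal Z|\,e^{4\Phi(\delta)}\,\frac{\sigma_0^2}{\epsilon^2}\Big(K+\frac\Delta\epsilon\Big(\frac{\ell_0}{\sigma_0}+\frac1\delta\Big)\Big).\tag{9}$$

*Proof.* A round moves the iterate by at most $D$, so each epoch finds a suitable center $z$. An epoch moves it by at most $p\eta\le\min\{\sigma/\ell,\delta/2\}$, so its iterates stay in $B(z,\delta)$.

Given everything read so far, the unread trajectories at $z$ are independent with law $\mu_z$. The errors added to $\mathbf g^t$ within an epoch are thus martingale differences. Lemma 4.2 gives
$$\mathbb E\|\mathbf g^t-\nabla J(\theta^t)\|^2\le\sigma^2/p+p\ell^2\eta^2\le2\sigma^2/p.$$
By smoothness and the triangle inequality,
$$J(\theta^{t+1})\ge J(\theta^t)+\eta\|\nabla J(\theta^t)\|-2\eta\|\mathbf g^t-\nabla J(\theta^t)\|-\ell\eta^2/2.$$
Take expectations, sum over all $Kpq$ updates, and divide by $Kpq\eta=KD$:
$$\mathbb E\|\nabla J(\hat\theta)\|\le\frac{\Delta}{KD}+\frac{2\sqrt2\,\sigma}{\sqrt p}+\frac{\sigma}{2p}\le\frac\epsilon2+\frac{4\sigma}{\sqrt p}\le\epsilon.$$
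The trajectory count is $2pqK|\mathcal Z|$, which is bounded by (9). □

**Corollary 4.1.** *Suppose Assumptions 4.1 and 4.2 hold and $\epsilon\le\sigma_0$.*

1. *Guarantee (2) is achievable with $CN_0$ trajectories and $1+C\Delta G\sqrt h/\epsilon$ rounds.*
2. *If $X:=\Delta G\sqrt h/(\epsilon K)\ge1$, it is achievable with $N_0(CX)^d$ trajectories and $K$ rounds.*
3. *If $h=H$ and $N\ge CN_0^2$, then*
$$K^*(N)\le1+C\,\frac\Delta\epsilon\,\Psi(\log N)\,N^{-1/(4d)}.$$
*For log-concave classes, $\Psi(\log N)$ can be replaced by $G\sqrt H/\log N$. If $h<H$, the bound holds with $G\sqrt h$ in its place.*

*Proof.* We have $G\sqrt h\le\ell_0/\sigma_0$. Hence (9) is at most $C|\mathcal Z|e^{4\Phi(\delta)}N_0$ whenever $1/\delta\le CG\sqrt h$ and $K\le1+C\Delta G\sqrt h/\epsilon$. All choices below satisfy these two conditions.

For parts 1 and 2, take $\delta=1/(400G\sqrt h)$, so that $\Phi(\delta)\le1/2$. With $K=\lceil4\Delta/(\epsilon\delta)\rceil$ we have $|\mathcal Z|=1$. For general $K$ we have $|\mathcal Z|\le(1+3200X)^d$.

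For part 3, let $\Lambda=\log N$ and $\delta=1/(400\Psi(\Lambda))$. Comparing (1) and (7) term by term gives $\Phi(\delta)\le\Lambda/16$, so $e^{4\Phi(\delta)}\le N^{1/4}$. Put
$$D_*=\delta\max\big\{\tfrac12,\tfrac14(N^{1/(4d)}-1)\big\}\ge\tfrac16\delta N^{1/(4d)},\qquad K=\lceil2\Delta/(\epsilon D_*)\rceil.$$
Then $D\le D_*$, so $|\mathcal Z|\le N^{1/4}$. The trajectory count is at most $CN_0\sqrt N\le N$. The two variants follow by making the stated replacement in the definition of $\delta$. □

Since $\sigma_0\le G_g$ and $\ell_0\le\sqrt2\,G_H$, the $\epsilon^{-3}$ term of $N_0$ never exceeds the trajectory bound in (3) by more than a constant factor.

## 5. Lower Bounds

We build a bounded function whose approximate stationary points all lie at the end of a hidden path. The function is periodic, so a learner gains nothing by moving far from $\theta^0$. In this section and the appendix, $t$ is a real coordinate, $z=(t,x)\in\mathbb R\times\mathbb R^n$, and $\Lambda=\log N$.

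Call a univariate function *regular* if $|f^{(j)}|\le C^j(j!)^{3/2}$ for all $j\ge1$. Products of bounded regular functions are regular by Leibniz's rule. Compositions are regular by Faà di Bruno's formula,
$$\frac{(f\circ g)^{(j)}}{j!}=\sum_{k}\frac{f^{(k)}\circ g}{k!}\sum_{\substack{j_1+\dots+j_k=j\\ j_i\ge1}}\prod_i\frac{g^{(j_i)}}{j_i!},$$
because it has $2^{j-1}$ terms and $k!\prod_ij_i!\le j!$. Both arguments are pointwise.

Fix a nondecreasing regular function $\chi$ that equals $0$ on $(-\infty,\frac13]$ and $1$ on $[\frac23,\infty)$. A standard choice is the normalized integral of $\exp(-(s-\frac13)^{-2}-(\frac23-s)^{-2})$ on $(\frac13,\frac23)$.

**A periodic distance.** For $\rho\ge4$, let $\mathrm{sn}(u)=\rho\sin(u/\rho)$ coordinatewise, and let $|u|_\rho=\|\mathrm{sn}(u)\|$. This satisfies the triangle inequality and $|u|_\rho\le\|u\|$. Moreover, $|u|_\rho\ge\|u\|/2$ when $\|u\|\le\rho$.

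**The profile.** Define
$$\psi(s)=s\big(1-\chi(|s|/6)\big)+\frac{\mathrm{sign}(s)}{\rho}\chi(|s|/6),\qquad\omega(s)=1-\frac1{30}\int_0^s\psi(\mathrm{sn}(s'))\,ds'.$$
Thus $\psi(s)=s$ on $[-2,2]$, $\psi(s)\ge1/\rho$ for $s\ge1$, and $|\psi(s)|\le\min\{|s|,4\}$. The function $\omega$ is even and $2\pi\rho$-periodic. It takes values in $[-1,1]$, since the integrand is nonnegative on $[0,\pi\rho]$ with integral at most $17\pi$.

For $(y,u)\in\mathbb R\times\mathbb R^n$, put
$$M(u)=\sum_i\omega(u_i),\qquad\varphi(u)=\frac\pi2\big(1-\chi(|u|_\rho^2)\big),\qquad v=\cos(y-\varphi(u)),$$
$$F_0(y,u)=v+\chi(v)\big(n+M(u)\big)-\chi(-v)\big(n-M(u)\big).\tag{10}$$

**The path.** Take waypoints $P_0,\dots,P_T\in B(0,\rho/2)\subset\mathbb R^n$ and set $A=8T\rho$. Let $\nu(t)$ be the number
$$2T-\mathrm{dist}\big(t,\pi A(\mathbb Z+\tfrac12)\big)/\rho$$
clipped to $[0,T]$. When $\nu(t)\in[j,j+1]$, let $\Gamma(t)=P_j+\chi(\nu(t)-j)(P_{j+1}-P_j)$. The hard function is
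$$F(t,x)=A\,F_0\big(t/A,\ x-\Gamma(t)\big).\tag{11}$$
The initial point is $z_0=(0,P_0+2e_1)$, and the *target* is $\mathcal T=\{(t,x):\nu(t)=T,\ |x-P_T|_\rho\le1\}$.

**Lemma 5.1** (properties of the hard function)**.** *There are absolute constants $\kappa,c_0,c_1>0$ such that:*

1. *$|F|,\|\nabla F\|,\|\nabla^2F\|\le CnA$, and $|\partial_t^jF|\le nAC^{j+1}(j!)^{3/2}$ for all $j$.*
2. *If $\nu(t)>0$ and $|x-\Gamma(t)|_\rho>1$, then $F=A\cos(t/A)$ near $(t,x)$.*
3. *Let $\zeta$ be a random vector with $\mathbb P(\|\zeta\|>\kappa)\le c_0/(n\rho)$, and let $\tilde F(t,x)=\mathbb EF(t,x+\zeta)$. Then $\sup\tilde F-\tilde F(z_0)\le2A$, and $\|\nabla\tilde F\|\ge c_1$ outside $\mathcal T$.*

*Proof.* **Part 1.** Consider derivatives along a direction $e$ with $\|e\|\le1$. The first derivative of $|u|_\rho^2$ is at most $2|u|_\rho$, and the $j$-th is at most $2^j$ for $j\ge2$. Since $\varphi$ is constant where $|u|_\rho\ge1$, it is regular along such lines. The function $\omega$ is regular uniformly in $\rho$, and hence so is $M/n$ along such lines.

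Locally, $\Gamma(t)$ is a fixed vector plus a regular scalar function times such a direction $e$. The closure properties, applied to (10), show that $t\mapsto F(t,x)/(nA)$ is bounded and regular. The chain rule gives the first- and second-order bounds, as well as $\|\nabla F_0\|\le Cn$ and $\|\Gamma'\|\le C$.

**Part 2.** If $\nu(t)>0$, then $|\cos(t/A)|<1/4$. If also $|x-\Gamma(t)|_\rho>1$, then $\varphi=0$ and $\chi(\pm v)=0$. Both hypotheses are open conditions.

**Part 3.** Let $C_\varphi\ge1$ be an absolute bound on $\|\nabla\varphi\|$. Put $\kappa_1=1/(400C_\varphi)$ and $\kappa=\kappa_1/(2C_\varphi)$. Fix $(t,x)\notin\mathcal T$, set $y=t/A$ and $u=x-\Gamma(t)$, and let $u'$ range over $B(u,\kappa)$.

Suppose first that $|\sin(y-\varphi(u))|\ge\kappa_1$. Then $\sin(y-\varphi(u'))$ has a fixed sign and magnitude at least $\kappa_1/2$. Since $|M|\le n$, the right side of (10) has derivative at least $1$ in $v$. So $\partial_yF_0(y,u')$ has a fixed sign and magnitude at least $\kappa_1/2$.

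Suppose next that $|\sin(y-\varphi(u))|<\kappa_1$. Then $|v|>2/3$ at every $u'$, so $F_0=v+M\pm n$ there, and
$$\nabla_uF_0(y,u')=\sin(y-\varphi(u'))\nabla\varphi(u')+\nabla M(u').$$
We must have $|u|_\rho>1/2$. Otherwise $\varphi(u)=\pi/2$ and $|\cos y|<\kappa_1<\sin(1/8)$, which forces $\nu(t)=T$ and $(t,x)\in\mathcal T$. There are two subcases.

- If $|\mathrm{sn}(u_i)|\le3/2$ for all $i$, then $\nabla M(u')=-\mathrm{sn}(u')/30$. The derivative of $F_0$ along $-\mathrm{sn}(u)/|u|_\rho$ is at least $(\frac12-\kappa)/30-\frac32\kappa_1C_\varphi\ge1/100$.
- If $|\mathrm{sn}(u_i)|>3/2$ for some $i$, then $\nabla\varphi(u')=0$. The derivative $\partial_{u_i}F_0(y,u')$ has a fixed sign and magnitude at least $1/(30\rho)$.

Let $\tilde F_0(y,u)=\mathbb EF_0(y,u+\zeta)$. The event $\|\zeta\|>\kappa$ contributes at most $Cc_0/\rho$ to its gradient. For small $c_0$, therefore, either $|\partial_y\tilde F_0|\ge c$ or $\|\nabla_u\tilde F_0\|\ge c/\rho$. The gradient bound follows from $A\ge\rho$ and
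$$\nabla_x\tilde F=A\nabla_u\tilde F_0,\qquad\partial_y\tilde F_0=\partial_t\tilde F+\langle\Gamma',\nabla_x\tilde F\rangle.$$

Finally, $|F_0|\le2n+1$ and $\Gamma(0)=P_0$. For $u\in B(2e_1,\kappa)$ we have $\varphi(u)=0$, so $F_0(0,u)\ge2n+1-\|u\|^2/60\ge2n$. For small $c_0$, this gives the bound on the initial gap. □

The next lemma turns (11) into a learning problem. Its two constructions are given in the appendix.

**Lemma 5.2** (realization by an MDP)**.** *Let $h\ge3$, $L\ge G^2$, $N\ge8$, and $K\le N$. Put $T=K+1$ and $m=\lfloor h/3\rfloor$. In each case below there exist $n\le\min\{d-1,3\Lambda\}$, $\rho\ge4$, $\delta>0$, a policy class satisfying Assumption 4.2, and a distribution over waypoints with $P_0$ fixed. The waypoints determine a deterministic environment, which computes a payoff $Y$ from the first $2m$ actions.*

*Let $z$ be the first $n+1$ coordinates of $\theta/\delta$. The policy depends on $\theta$ only through $z$, and $Q(z):=\mathbb E_{\pi_\theta}Y$ satisfies*
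$$|Y|\le CnA,\qquad\sup Q-Q(z_0)\le4A,\qquad\|\nabla Q\|\ge c_1/8\ \text{ outside }\mathcal T.\tag{12}$$
*Every $(K,N)$-learner that observes states and payoffs outputs a point with $z\in\mathcal T$ with probability at most $1/4$. The two cases are:*

- *(a) $d\ge2$, the class is log-concave, and $\dfrac1{\rho\delta}\ge c\,G\min\Big\{\dfrac{\sqrt h}{\Lambda},\dfrac{h}{\Lambda^{3/2}}\Big\}N^{-1/(d-1)}$.*
- *(b) $d\ge3$ and $\dfrac1{\rho\delta}\ge c\,\Psi_2(\Lambda)N^{-8/d}$.*

**Theorem 5.1.** *Let $h\ge3$, $L\ge G^2$, $N\ge8$, and $\bar\Delta=\min\{\Delta,\ Rh/\min\{d,\Lambda\}\}$. For $d\ge2$, even when only log-concave classes are allowed,*
$$K^*(N)+1\ge c\,\frac{\bar\Delta}{\epsilon}\,G\min\Big\{\frac{\sqrt h}{\Lambda},\frac h{\Lambda^{3/2}}\Big\}N^{-1/(d-1)}.\tag{13}$$
*For $d\ge3$ and general classes,*
$$K^*(N)+1\ge c\,\frac{\bar\Delta}{\epsilon}\,\Psi(\Lambda)\,N^{-8/d}.\tag{14}$$

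*Proof.* Consider a $(K,N)$-learner. By discarding empty rounds, we may assume $K\le N$. Take either case of Lemma 5.2, and suppose that $K+1\le c\bar\Delta/(\epsilon\rho\delta)$ for a small $c$.

Let $Y'=16\epsilon\delta Y/c_1$. Since $A=8(K+1)\rho$, (12) gives $|Y'|\le Rh/24$. For $i\le h$ we have $\gamma^i\ge(1-1/h)^h\ge1/4$, and $m\ge h/6$. We can therefore pay the discounted total $Y'$ through equal rewards of magnitude at most $R$ at steps $2m+1,\dots,3m$. All other rewards are zero.

The resulting objective is $J(\theta)=16\epsilon\delta Q(z)/c_1$. Start from $\theta^0=\delta z_0$, padded with zeros. By (12), the initial gap is at most $\Delta$, and $\|\nabla J\|\ge2\epsilon$ whenever $z\notin\mathcal T$. Averaged over the waypoints, the learner has $\mathbb E\|\nabla J(\hat\theta)\|\ge3\epsilon/2$. It therefore violates (2) on some instance.

Case (a) gives (13), and case (b) gives (14) with $\Psi_2$ in place of $\Psi$. If $\Lambda\le h$, (13) supplies the remaining term $G\sqrt h/\Lambda$ of $\Psi$. If $\Lambda>h$, then $\Psi=\Psi_2=Gh/\Lambda$. □

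Combining Corollary 4.1 with Theorem 5.1 gives the trade-off.

**Corollary 5.1.** *Let $3\le H\le1/(1-\gamma)$, $d\ge3$, $L\ge G^2$, $\epsilon\le\sigma_0$, $N\ge CN_0^2$, and $\Delta\le RH/\min\{d,\log N\}$. Then*
$$c\,\frac\Delta\epsilon\,\Psi(\log N)\,N^{-8/d}-1\ \le\ K^*(N)\ \le\ 1+C\,\frac\Delta\epsilon\,\Psi(\log N)\,N^{-1/(4d)}.$$
*In particular, $K^*(N)+1=\Theta\big(1+\frac\Delta\epsilon\Psi(\log N)\big)$ when $d\ge\log N$. For log-concave classes and $\log N\le\min\{d,H\}$, the same holds with $G\sqrt H/\log N$ in place of $\Psi(\log N)$.*

**Remark 5.1.** Put $X=\Delta G\sqrt H/(\epsilon K)$. Solving $K=(\Delta/\epsilon)\Psi(\log N)$ for the budget gives
$$\log N=\max\Big\{X,\ \min\Big\{\frac{L^2X^4}{G^4H},\ X^2,\ X\sqrt H\Big\}\Big\}.$$
For $L=G^2$, the exponent is $X$ up to $X=H^{1/3}$, then $X^4/H$ up to $X=\sqrt H$, and $X\sqrt H$ afterwards. A quadratic phase appears when $L$ is larger.

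**Corollary 5.2.** *Fix $d\ge2$, $\alpha\in[0,1]$, and all problem constants, with $h\ge3$ and $L\ge G^2$. As $\epsilon\to0$, the least number $N^*$ of trajectories that achieves (2) in $\lceil\epsilon^{-\alpha}\rceil$ rounds satisfies*
$$\epsilon^{-(1-\alpha)(d-1)+o(1)}\le N^*\le\mathcal O\big(\epsilon^{-(1-\alpha)d-3}\big).$$

*Proof.* For the upper bound, apply Corollary 4.1(2) with $K=\min\{\lceil\epsilon^{-\alpha}\rceil,\lfloor\Delta G\sqrt h/\epsilon\rfloor\}$. It follows that $\log N^*=\mathcal O(\log(1/\epsilon))$. Now solve (13), with $N=\max\{N^*,8\}$, for $N$. □

## 6. Related Work

### 6.1. Variance Reduction and Data Reuse

HAPG is the starting point of this paper. Importance-weighted methods reach the same $\epsilon^{-3}$ rate, up to logarithms, by assuming bounded weight variance (Xu et al., 2020), by truncating updates (Zhang et al., 2021), or by defensive sampling (Paczolay et al., 2026). Paczolay et al. also prove an $\epsilon^{-3}$ lower bound in an oracle model that hides states and actions. Montenegro et al. (2025) obtain $\tilde{\mathcal O}(d/\epsilon^2)$ trajectories by reusing data, under a uniform bound on weight variance that Assumption 4.2 does not imply. These methods collect new data at every update.

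Making many nearby updates from one batch underlies the method of Metelli et al. (2018). Carmon et al. (2023) use reweighting inside a ball to reduce the parallel depth of convex optimization.

The link between log-loss regret and likelihood ratios is classical (Shtarkov, 1987). The closest precedent for (4) is the test-time training decoder of Chen et al. (2025), which improves coverage in autoregressive linear models. Lemma 4.1 uses this mechanism to cover a whole ball of policies, including policies that are not log-concave.

### 6.2. Limited Adaptivity

Huang et al. (2022) study deployment complexity in linear MDPs. Li et al. (2023) give a low-switching policy optimization method under bounded eluder dimension. Both seek near-optimal policies under structural assumptions that we do not make.

Hidden paths are a standard source of lower bounds for stationary points (Vavasis, 1993; Bubeck and Mikulincer, 2020). Hollender and Zampetakis (2023) use periodicity to treat bounded functions on unbounded domains. The monotone gates in (10) are in the spirit of Carmon et al. (2020), and our round-by-round simulation follows the pattern of Nemirovski (1994).

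Zhou et al. (2025) prove that $\Theta(1/\epsilon^2)$ rounds are needed with local derivative oracles in high dimension, and they give trade-offs in fixed dimension. Those bounds do not transfer to our model, because one batch of trajectories carries information about a whole region of parameters.

## Conclusion and Future Work

We extended the HAPG guarantee to any number of rounds and characterized the resulting cost in trajectories. For $d\ge\log N$ and in the range of Corollary 5.1, the number of rounds is determined up to absolute constants.

Several gaps remain. When $H>1/(1-\gamma)$, or when $\Delta$ is close to $Rh$, our bounds can differ by additional logarithmic factors. The two exponents in Corollary 5.2 differ by up to four. The hard instances use large action spaces, and we have not determined the trade-off for a small fixed action set.

## References

S. Bubeck and D. Mikulincer. How to trap a gradient flow. *COLT*, 2020.

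Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 2020.

Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

F. Chen, A. Huang, N. Golowich, S. Malladi, A. Block, J. Ash, A. Krishnamurthy, and D. Foster. The coverage principle: How pre-training enables post-training. arXiv:2510.15020, 2025.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

A. Hollender and M. Zampetakis. The computational complexity of finding stationary points in non-convex optimization. *COLT*, 2023.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

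Y. Li, Y. Wang, Y. Cheng, and L. Yang. Low-switching policy gradient with exploration via online sensitivity sampling. *ICML*, 2023.

A. M. Metelli, M. Papini, F. Faccio, and M. Restelli. Policy optimization via importance sampling. *NeurIPS*, 2018.

A. Montenegro, F. Mansutti, M. Mussi, M. Papini, and A. M. Metelli. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178, 2025.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

L. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

G. Paczolay, M. Papini, A. M. Metelli, I. Harmati, and M. Restelli. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

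D. Precup, R. Sutton, and S. Singh. Eligibility traces for off-policy policy evaluation. *ICML*, 2000.

Z. Shen, A. Ribeiro, H. Hassani, H. Qian, and C. Mi. Hessian aided policy gradient. *ICML*, 2019.

Y. Shtarkov. Universal sequential coding of single messages. *Problems of Information Transmission*, 1987.

S. Vavasis. Black-box complexity of local minimization. *SIAM Journal on Optimization*, 1993.

P. Xu, F. Gao, and Q. Gu. Sample efficient policy gradient methods with recursive variance reduction. *ICLR*, 2020.

J. Zhang, C. Ni, Z. Yu, C. Szepesvári, and M. Wang. On the convergence and sample efficiency of variance-reduced policy gradient method. *NeurIPS*, 2021.

H. Zhou, A. Han, A. Takeda, and M. Sugiyama. The adaptive complexity of finding a stationary point. *COLT*, 2025.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## 7. Appendix

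### 7.1. Proof of Lemma 5.2(a)

Set $n=\min\{d-1,\lceil\Lambda\rceil\}$ and $\rho=16(8N)^{1/n}$. Then $\rho\le CN^{1/(d-1)}$ and $nA\le CN^3$. Let $P_0=0$, and draw $P_1,\dots,P_T$ independently and uniformly from $B(0,\rho/2)$. For a large absolute constant $C_1$, put
$$\lambda=\tfrac12\sqrt{\min\{\Lambda,m\}},\qquad\varsigma=\frac{\lambda}{C_1\Lambda^{3/2}},\qquad\delta=\frac2{\varsigma G\sqrt m}.$$
These choices give the stated bound on $1/(\rho\delta)$. Below, $C$ does not depend on $C_1$.

**The policy.** Index the relevant coordinates of $\theta$ by $0,\dots,n$. In every state, the action is
$$a=\Big(\frac G2\theta_0,\ \frac{G}{2\sqrt n}\theta_1,\dots,\frac G{2\sqrt n}\theta_n\Big)+\xi,$$
where $\xi$ has independent standard logistic coordinates. The logistic log-density has first derivative in $[-1,1]$ and second derivative in $[-\frac12,0]$. The class is therefore log-concave and satisfies Assumption 4.2.

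The state records the actions taken so far. The environment averages the first $m$ actions, undoes the coordinatewise scaling, and divides by $\delta$. We call the result the *probe* $\hat z$. Under $\pi_\theta$,
$$\hat z=(t+\varsigma Z_0,\ x+\zeta),\qquad\zeta=\varsigma\sqrt n\,(Z_1,\dots,Z_n),$$
where the $Z_i$ are independent, each a sum of $m$ logistic variables divided by $\sqrt m$.

With $w=s/\sqrt m$, we have $\mathbb Ee^{sZ_i}=(\pi w/\sin\pi w)^m\le e^{2s^2}$ for $|s|\le\sqrt m/2$. A Chernoff bound over a $\frac12$-net of the unit sphere gives
$$\mathbb P(\|\zeta\|>\kappa)\le5^n\exp\Big(2\lambda^2-\frac{\lambda\kappa}{2\varsigma\sqrt n}\Big)\le\exp\big(4\Lambda-\kappa C_1\Lambda/3\big).$$
For large $C_1$, Lemma 5.1(3) applies to $\zeta$.

**The payoff.** Noise in $t$ could create new stationary points, so we cancel it to high order. The entire function
$$\Big(\frac{\sin\pi w}{\pi w}\Big)^m=:\sum_{j\ge0}\alpha_js^j$$
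is the reciprocal of $\mathbb Ee^{sZ_0}$ near zero. Its modulus is at most $e^{2|s|^2}$, because $|\sin u/u|\le e^{|u|^2/6}$ for complex $u$. Cauchy's estimates at radii $\sqrt j$ and $\lambda$ give
$$|\alpha_j|\le(e^2/\sqrt j)^j\ \ (j\ge1),\qquad|\alpha_j|\le e^{\Lambda/2}\lambda^{-j}.\tag{15}$$
We also have $\mathbb E|Z_0|^j/j!\le\lambda^{-j}\mathbb Ee^{\lambda|Z_0|}\le2e^{\Lambda/2}\lambda^{-j}$.

Let $p=\lceil\Lambda\rceil$, and define
$$U=\sum_{j<p}\alpha_j\varsigma^j\partial_t^jF,\qquad Y=U(\hat z).$$
By Lemma 5.1(1) and (15), the $j$-th term has magnitude at most $CnA(C\varsigma p)^j$. Since $\varsigma p\le1/C_1$, we get $|Y|\le CnA$.

Put $E(t,x)=\mathbb EU(t+\varsigma Z_0,x)-F(t,x)$. Expand each $\partial_t^jF(t+\varsigma Z_0,x)$ around $t$ through order $p-j-1$. The polynomial terms sum in expectation to $F$, because the two power series are reciprocal. The remainders give
$$|E|\le\sum_{j<p}|\alpha_j|\varsigma^p\frac{\mathbb E|Z_0|^{p-j}}{(p-j)!}\sup|\partial_t^pF|\le2pe^\Lambda(\varsigma/\lambda)^p\sup|\partial_t^pF|\le nA(C/C_1)^\Lambda.$$
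The same argument, applied to $\partial_tF$, gives the same bound for $|\partial_tE|$.

Now $Q(t,x)=\tilde F(t,x)+\mathbb EE(t,x+\zeta)$. The score of the first $m$ actions with respect to $x$ has $L^2$ norm at most $\delta G\sqrt m=2/\varsigma\le4C_1\Lambda^{3/2}$. Using the score formula for the $x$-derivatives,
$$|Q-\tilde F|+\|\nabla Q-\nabla\tilde F\|\le CN^3C_1\Lambda^{3/2}(C/C_1)^\Lambda.$$
Since $\Lambda\ge2$, the right side tends to zero as $C_1\to\infty$, uniformly in $N$. Lemma 5.1(3) now gives (12).

**One waypoint per round.** Under any behavior policy, a trajectory reveals information about the waypoints only through $U(\hat z)$. This value depends only on $F$ near $\hat z$.

Consider a simulated run. In round $i$, a probe $(t,x)$ is answered truthfully if $\nu(t)<i$. Otherwise it is answered as if $F$ were $A\cos(t/A)$. The answers in round $i$ depend only on $P_0,\dots,P_i$. The probes in round $i$ are therefore independent of $P_i,\dots,P_T$. Treat the output as one more probe, made in round $K+1=T$.

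Call a probe in round $i$ a *hit* if $\nu(t)\ge i$ and $|x-\Gamma(t)|_\rho\le1$. When $\nu(t)\ge i$, the point $\Gamma(t)$ is a convex combination of at most two waypoints with indices at least $i$. One of them has weight at least $1/2$. Given all other waypoints, any two of its values that produce a hit are within Euclidean distance $8$. A hit thus has probability at most $(16/\rho)^n=1/(8N)$.

With probability at least $3/4$, none of the at most $N+1$ probes is a hit. On that event, Lemma 5.1(2) shows that the simulated and true runs coincide, and the output lies outside $\mathcal T$. □

### 7.2. Proof of Lemma 5.2(b)

Set $k=\min\{\lfloor(d-1)/2\rfloor,\lceil\Lambda\rceil\}$, $n=2k$, and $\rho=32(32N^2)^{1/k}$. Then $\rho\le CN^{8/d}$ and $nA\le CN^4$. By a volume argument, $B(0,\rho/4)\subset\mathbb R^k$ contains an $8$-separated set $\mathcal C$ of $32N^2$ codewords. Distinct codewords satisfy $|w-w'|_\rho\ge4$.

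Write $x=(x^0,x^1)\in\mathbb R^k\times\mathbb R^k$. Fix $w_{-1}=w_0\in\mathcal C$, and draw $w_1,\dots,w_T$ independently and uniformly from $\mathcal C$. The waypoint $P_j$ has $w_j$ in block $j\bmod2$ and $w_{j-1}$ in the other block. Along the segment from $P_j$ to $P_{j+1}$, block $j\bmod2$ therefore stays equal to $w_j$.

**Locality.** For $0\le j<T$, let $F^{(j)}$ be (11) with all waypoints after $P_{j+1}$ replaced by $P_{j+1}$. Let $j(x)$ be the largest $j\in\{1,\dots,T-1\}$ with $|x^{j\bmod2}-w_j|_\rho\le1$, or $0$ if there is none. We claim that
$$F^{(j)}=F\ \text{ near }(t,x)\quad\text{whenever }j\ge j(x).\tag{16}$$
All $x'$ near $x$ satisfy $j(x')\le j(x)$, so it suffices to prove pointwise equality. The two paths agree at $t$ if $j=T-1$ or $\nu(t)\le j+1$. Otherwise, each path at $t$ has some $w_i$ with $j<i<T$ in block $i\bmod2$. Both are then at $|\cdot|_\rho$-distance greater than $1$ from $x$, and Lemma 5.1(2) proves (16).

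**The first $m$ steps.** For $e\in\{0,1\}$ and $w\in\mathcal C$, let
$$\beta_{e,w}(x)=1-2\chi\big(|x^e-w|_\rho^2/3\big).$$
This equals $1$ when $|x^e-w|_\rho\le1$ and $-1$ when $|x^e-w|_\rho\ge\sqrt2$. Near any $x$, all but at most two of these functions are identically $-1$.

Put $b=C_2\max\{\sqrt{\Lambda/m},\Lambda/m\}$ for a large absolute constant $C_2$. An action is a vector of signs $(a_{e,w})$. Under $\pi_\theta$ they are independent, with probabilities
$$\frac{\exp(b\,a_{e,w}\,\beta_{e,w}(x))}{2\cosh(b\,\beta_{e,w}(x))}.$$
As a function of $z$, the log-policy has gradient at most $Cb$ and Hessian at most $C(b+b^2)$.

Let $\mathcal D$ be the set of pairs $(e,w)$ whose signs have a positive sum over the $m$ steps. Let $\hat\jmath$ be the largest $j\in\{1,\dots,T-1\}$ with $(j\bmod2,w_j)\in\mathcal D$. Set $\hat\jmath=0$ if there is no such $j$ or if $|\mathcal D|>2$. The state records past actions and, after step $m$, the prefix $(w_1,\dots,w_{\hat\jmath+1})$. This transition is the only unknown part of the environment.

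When $\beta_{e,w}(x)=\pm1$, a Chernoff bound shows that the corresponding sum is zero or has the opposite sign with probability at most $(\cosh b)^{-m}$. If no such error occurs, then $|\mathcal D|\le2$ and $\hat\jmath\ge j(x)$. Since $\log\cosh b\ge\min\{b^2,b\}/4$,
$$\mathbb P_{\pi_\theta}\big(\hat\jmath<j(x)\big)\le64N^{2-C_2/4}=:\varepsilon_0.\tag{17}$$

**The next $m$ steps.** By Lemma 5.1(1), we can choose $A'=CnA$ so that every $V^{(j)}=F^{(j)}/A'$ has value, gradient, and Hessian bounded by $1/2$. The policy draws signs $\xi_1,\dots,\xi_m$ with mean $V^{(\hat\jmath)}(z)/\sqrt m$. This is a known function of the state and $\theta$.

The gradient and Hessian of this log-policy in $z$ are at most $2/\sqrt m\le2b$. To obtain a common action space, let each action contain both a sign vector and a single sign, with unused components drawn uniformly.

Since $L\ge G^2$, Assumption 4.2 holds with
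$$\delta=C\max\{b/G,\sqrt{b/L}\}.$$
Considering $\Lambda\le m$ and $\Lambda>m$ separately gives $1/\delta\ge c\Psi_2(\Lambda)$, as required.

**The payoff.** Let $Y=A'\sin(m^{-1/2}\sum_i\xi_i)$. Its conditional mean is $A'g(V^{(\hat\jmath)}(z))$, where
$$g(v)=\mathrm{Im}\,\phi(v)^m,\qquad\phi(v)=\cos(m^{-1/2})+\mathrm i\,v\,m^{-1/2}\sin(m^{-1/2}).$$
We have $g'(v)=\sqrt m\sin(m^{-1/2})\,\mathrm{Re}\,\phi(v)^{m-1}$. For $|v|\le1/2$, the number $\phi(v)^{m-1}$ has modulus in $[\frac12,1]$ and argument at most $\frac12\tan1$ in absolute value. Hence $\frac14\le g'\le1$.

By Lemma 5.1(3) with $\zeta=0$, the function $Q_0=A'g(F/A')$ has initial gap at most $2A$ and gradient norm at least $c_1/4$ outside $\mathcal T$. Moreover,
$$Q-Q_0=A'\,\mathbb E_{\pi_\theta}\big[g(V^{(\hat\jmath)})-g(F/A')\big].$$
By (16), only outcomes with $\hat\jmath<j(x)$ contribute to this difference or to its gradient. The score of the first $m$ actions has $L^2$ norm at most $Cb\sqrt m\le CC_2\Lambda$. Thus (17) and the Cauchy–Schwarz inequality give
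$$|Q-Q_0|+\|\nabla Q-\nabla Q_0\|\le CN^4\big(\varepsilon_0+C_2\Lambda\sqrt{\varepsilon_0}\big).$$
The right side tends to zero as $C_2\to\infty$, uniformly in $N\ge8$. This proves (12).

**One codeword per round.** Simulate the learner, considering only indices $j\le i-1$ when computing $\hat\jmath$ in round $i$. That round reveals at most $w_1,\dots,w_i$, so its sets $\mathcal D$ are independent of $w_i,\dots,w_T$.

The true run can differ from the simulated one only if, in some round $i$, a set $\mathcal D$ of size at most two contains a codeword $w_j$ with $j\ge i$. This has probability at most $2NT/|\mathcal C|$. The simulated output is independent of $w_T$, so it lies in $\mathcal T$ with probability at most $1/|\mathcal C|$. Since $T\le2N$, the true output lies in $\mathcal T$ with probability at most $(4N^2+1)/(32N^2)<1/4$. □
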